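# How Deep Must a Network Be to Avoid the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth compositional functions of $n$ variables on a binary tree can be approximated within $\epsilon$ by networks much shallower than the tree. A depth of $O(\min\{\sqrt{\log n},\ \log\log(1/\epsilon)\})$ suffices, with fewer units than in the theorem of Poggio, Mhaskar, Rosasco, Miranda and Liao and the same order of parameters. Under a hypothesis on threshold circuits, neither depth bound can be lowered for ReLU networks.

## 1 Depth and compositionality

### 1.1 Introduction

Three questions can be asked about a network that approximates a hierarchical function. How many units does it need? How many parameters? How many layers?

The main theorem of Poggio et al. [1, Theorem 2] bounds the first two quantities. Let $f$ be composed along a binary tree from bivariate functions with $m$ bounded derivatives. Then, for any smooth non-polynomial activation, $O((n-1)\epsilon^{-2/m})$ units and parameters give uniform accuracy $\epsilon$. That network has one layer for each level of the tree, so its depth lies between $\log_2 n$ and $n-1$.

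This paper concerns the third question. We show that *the network need not go through the levels of the composition one at a time*. For $m\ge2$ the consequences are as follows.

1. For the same functions, norm and activations as in [1], and also for the ReLU, depth $O(\sqrt{\log n})$ is enough, whatever the shape of the tree. So is depth $O(\log\log(1/\epsilon))$, whatever the dimension. The network has $O((n-1)\epsilon^{-1/m})$ units.
2. The effect extends to other graphs, including one-dimensional convolutional hierarchies with overlapping kernels, and to constituents of any fixed norm.
3. For ReLU networks, improving the order of either depth bound would give a strong depth reduction for majority formulas. This holds even if $\mathrm{poly}(n/\epsilon)$ units are allowed.

The upper bounds are unconditional. The optimality of the depth rests on an unproved hypothesis, stated in Section 5.

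## 2 Earlier theoretical work

The proof in [1] approximates each constituent by a shallow network, using Mhaskar's theorem [2], and composes the results. Later treatments of compositional models keep this scheme and change the networks at the nodes. They include the work of Schmidt-Hieber [3], Kohler and Langer [4], Nagler and Langer [5], and Huang, Fiorito, Rosasco and Poggio [6]. In all of them the depth is at least proportional to the number of levels.

The closest result is [5, Theorem 4.4]. Like the bounds of [7, 8] for a single function, it gives ReLU networks whose number of units grows as $\epsilon^{-1/m}$ in our setting. That exponent is therefore not new. Our contribution is to attain it at sublogarithmic depth, uniformly in $n$ and $\epsilon$. In the opposite regime, Yarotsky [9] saves parameters by letting the depth grow as a power of $1/\epsilon$.

Several of our tools come from elsewhere. Solving for all intermediate values at once, by Jacobi or Newton iteration, is an established way to evaluate sequential models in parallel [10, 11, 12]. Doubling the working precision at each Newton step is classical [13]. Balanced splitting of a formula goes back to Spira and Brent [14], and exhaustive evaluation of the resulting blocks is familiar from circuit complexity [15]. Bachmayr, Nouy and Schneider [16] represent compositional functions by tensor networks. The bound $\sqrt{\log n}$ comes from an interaction between these ideas: every Newton step doubles the size of the blocks that can be evaluated exhaustively.

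## 3 Function approximation by networks of small depth

### 3.1 Measures of complexity

Let $I=[-1,1]$. For a function on a cube $I^p$, let $\|g\|$ be the sup norm and put
$$\|g\|_s=\sum_{|\mathbf k|_1\le s}\|\partial^{\mathbf k}g\|.$$
Logarithms are to base 2.

A network of *depth* $L$ is a composition of $L+1$ affine maps, with an activation $\sigma$ applied coordinatewise between consecutive maps. There are no skip connections. The *units* are the hidden neurons, and the *parameters* are the nonzero weights and biases. Throughout, $\sigma$ is either the ReLU or an infinitely differentiable function that is not a polynomial.

During the constructions we also allow identity units, which store values and carry them across layers. They are removed at the very end. For the ReLU we use $u=u_+-(-u)_+$. For smooth $\sigma$ we use
$$\frac{\sigma(t_0+\tau u)-\sigma(t_0)}{\tau\sigma'(t_0)}\longrightarrow u\qquad(\tau\to0),$$
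where $\sigma'(t_0)\neq0$. The convergence is uniform on compact sets, so the output changes by an arbitrarily small amount. Aiming at accuracy $\epsilon/2$ absorbs this change.

We assemble networks from subnetworks with one output each, and store each output in an identity unit. A subnetwork with at most $U$ units and at most $U$ inputs then contributes $O(U^2)$ parameters.

### 3.2 Compositional functions

Let $\mathcal G$ be a directed acyclic graph with vertex set $V$, $n$ sources, one sink, and in-degrees at most $d$, where $d\ge2$. Let $H\ge1$ be the number of edges in a longest path.

For $x\in I^n$, a source $v$ has the value $y_v=x_v$. Any other vertex, with predecessors $v_1,\dots,v_{d_v}$, has the value
$$y_v=h_v(y_{[v]}),\qquad y_{[v]}=(y_{v_1},\dots,y_{v_{d_v}}).$$
The constituents $h_v:I^{d_v}\to I$ satisfy $\|h_v\|_m\le R$, where $m\ge2$ and $R\ge1$. The function $f(x)$ is the value at the sink.

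The class $W_m^{n,2}$ of [1] is the case where $\mathcal G$ is a binary tree and $R=1$. We allow trees of any shape. Unless stated otherwise, positive constants $C,c$ depend only on $d,m,R$.

The propagation of errors is governed by
$$\Lambda=\max_v\sum_i\|\partial_ih_v\|,\qquad A=\sum_{i=0}^H\Lambda^i .$$
Call the composition *contractive* if $\Lambda\le d/(d+1)$. In that case $A\le d+1$. Put $H_*=1$ in the contractive case and $H_*=H$ otherwise, so that always $A\le C^{H_*}$.

Every composition with $R=1$ is contractive. Indeed, for $g\in C^2(I)$,
$$g'(t)=\frac{g(1)-g(-1)}2+\frac12\int_{-1}^1\big(g'(t)-g'(u)\big)\,du,$$
so $\|g'\|\le\|g\|+\|g''\|$. Applying this in each variable shows that $\Lambda_v=\sum_i\|\partial_ih_v\|$ satisfies $\Lambda_v\le d(1-\Lambda_v)$.

**Definition 1.** The graph $\mathcal G$ has *congestion* at most $w$ if there is an undirected tree $\mathcal T$ on $V$, with degrees at most 3, such that the two sides of each edge of $\mathcal T$ are joined by at most $w$ edges of $\mathcal G$. We put
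$$D=\big\lceil\sqrt{\log|V|}\,\big\rceil+\lceil\log w\rceil .$$

A binary tree has $w=1$, with $\mathcal T=\mathcal G$.

**Definition 2.** A *$\delta$-estimate* is a map $z:I^n\to I^V$ such that $z_v=x_v$ at the sources and $|z_v(x)-y_v(x)|\le\delta$ for all $v$ and $x$.

The range condition is easy to enforce. If $|y|\le1$ and $|u-y|\le\delta$, then $u/(1+\delta)$ lies in $I$ and is within $2\delta$ of $y$. We call this *rescaling*.

The argument has three parts.

- A bounded number of layers turns a $\delta$-estimate into an $O(A\delta^2)$-estimate.
- A crude estimate can be computed in $O(\sqrt{\log|V|})$ layers, at a cost that is a large power of the inverse accuracy.
- If $r$ refinements follow, the crude estimate needs accuracy only about $\epsilon^{2^{-r}}$. For $r$ of order $D$, this cancels the large power.

### 3.3 Networks of bounded depth

We begin with two building blocks, both obtained by known methods.

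**Lemma 1.** *Let $p,s\ge1$ be integers, let $g\in C^s(I^p)$ satisfy $\|g\|_s\le B$, and let $0<\eta\le B$. Then $g$ is approximated within $\eta$ by a network of depth at most $C$ with at most $C(B/\eta)^{p/(2s)}$ units, where $C=C(p,s)$.*

*Proof.* For the ReLU we use [8, Theorem 2.1]. It states that, for all sufficiently large $W$ and $L$, networks of width $W$ and depth $L$ approximate each $g\in W^{s,\infty}([0,1]^p)$ uniformly within $C\|g\|_{W^{s,\infty}}(WL)^{-2s/p}$. The constant and the thresholds depend only on $p$ and $s$. Fix $L$ and choose $W$ accordingly.

Now let $\sigma$ be smooth. Since it is not a polynomial, there is a point $t_0$ at which none of its derivatives vanishes [17]. As in [2],
$$\tau^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(t_0+i\tau u)\longrightarrow\sigma^{(j)}(t_0)\,u^j$$
uniformly on compact sets as $\tau\to0$. Thus $k+1$ units in one layer produce all of $1,u,\dots,u^k$ to any accuracy. The polarization identity
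$$u_1\cdots u_t=\frac1{2^t\,t!}\sum_{\omega\in\{\pm1\}^t}\omega_1\cdots\omega_t\,\langle\omega,u\rangle^t \tag{1}$$
then gives a product of boundedly many numbers with boundedly many units in one layer (compare [18]).

By Jackson's theorem, a polynomial of coordinatewise degree less than $k^2$ approximates $g$ within $CBk^{-2s}$. This is at most $\eta/2$ for some $k\le C(B/\eta)^{1/(2s)}$. Following Paterson and Stockmeyer [19], write the polynomial as
$$\sum_{\gamma}u^{k\gamma}\Big(\sum_\beta c_{\beta\gamma}u^\beta\Big),\qquad\beta,\gamma\in\{0,\dots,k-1\}^p .$$
Two layers produce the powers $u_i^j$ and $u_i^{kj}$. A third produces the $2k^p$ monomials $u^\beta$ and $u^{k\gamma}$. A fourth produces the $k^p$ outer products. This takes $O(k^p)$ units, and the accuracy of the layers can be chosen so that the additional error is at most $\eta/2$. $\square$

**Lemma 2.** *Let $0<\gamma\le1$, $B\ge1$ and $t\ge1$. Let $P$ be a sum of at most $S$ monomials of degree at most $t$, with coefficients in $I$. For $0<\eta\le1$, there is a network of depth at most $C$ with at most $C^tS^2\eta^{-\gamma}$ units that approximates $P$ within $\eta$ whenever all variables lie in $[-B,B]$. Here $C=C(\gamma,B)$.*

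*Proof.* By (1), a monomial of degree $k$, with $1\le k\le t$, is a combination of $2^k$ terms $\phi(\langle\omega,u\rangle/(Bk))$, where $\phi(z)=z^k$ on $I$. The absolute values of the coefficients sum to at most $(Bk)^k/k!\le(3B)^t$.

Take $s=\lceil1/(2\gamma)\rceil$, and note that $\|\phi\|_s\le(s+1)t^s$. Lemma 1 approximates $\phi$ within $\eta/((3B)^tS)$ with at most $C^tS\eta^{-\gamma}$ units. Use at most $2^tS$ such networks in parallel. $\square$

### 3.4 Networks shallower than the tree

We can now state the main result.

**Theorem 1.** *Let $m\ge2$, and let $\sigma$ be the ReLU or an infinitely differentiable function that is not a polynomial. There is a constant $C$, depending only on $m$, with the following property. For every $n\ge2$, every $f\in W_m^{n,2}$ and every $0<\epsilon\le1/4$, some network approximates $f$ within $\epsilon$ on $I^n$ and has*
$$\text{depth}\ \le\ C\min\Big\{\sqrt{\log n},\ \log\log\frac1\epsilon\Big\},$$
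$$\text{units}\ \le\ C(n-1)\,\epsilon^{-1/m},\qquad\text{parameters}\ \le\ C(n-1)\,\epsilon^{-2/m}.$$

We give the proof for a general graph, since Section 4 needs that generality. The first lemma implements one Newton step for the whole system $y_v=h_v(y_{[v]})$.

**Lemma 3.** *There are constants $0<c_0\le1/2$ and $C_1\ge1$ such that, for $0<\delta\le c_0^{H_*}$, some network turns every $\delta$-estimate into a $C_1A\delta^2$-estimate. It has depth at most $C$, at most $C|V|\delta^{-d/m}$ units, and at most $C|V|\delta^{-2d/m}$ parameters.*

*Proof.* Let $z$ be the given estimate.

*Linearization.* At each non-source vertex, use Lemma 1 to compute numbers $\hat h_v$ and $J_{v,i}$ with
$$|\hat h_v-h_v(z_{[v]})|\le\delta^2,\qquad|J_{v,i}-\partial_ih_v(z_{[v]})|\le\delta .$$
These cost $C\delta^{-d/m}$ and $C\delta^{-d/(2m-2)}$ units respectively. The second quantity is at most $C\delta^{-d/m}$, because $m\ge2$.

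Define an affine map $Te=b+Je$ on $\mathbb R^V$ by
$$(Te)_v=\hat h_v-z_v+\sum_iJ_{v,i}\,e_{v_i},$$
with $(Te)_v=0$ at the sources. In the maximum norm, $J$ has operator norm at most $\mu=\Lambda+d\delta$.

The exact correction $e^*=y-z$ satisfies $\|e^*\|_\infty\le\delta$. Taylor's formula gives
$$\|Te^*-e^*\|_\infty\le(1+d+R)\delta^2 .$$
Since $T^te-e^*=J^t(e-e^*)+\sum_{i<t}J^i(Te^*-e^*)$, we obtain
$$\|T^te-e^*\|_\infty\le\|J^t\|\,\|e-e^*\|_\infty+C\delta^2\sum_{i<t}\mu^i. \tag{2}$$

*Many iterations in bounded depth.* Expand a coordinate of $T^te=\sum_{i<t}J^ib+J^te$ over directed paths. It is a sum of at most $2d^t$ monomials of degree at most $t+1$ in the numbers $b_v$, $J_{v,i}$ and $e_v$. If $\|e\|_\infty\le2$, these numbers lie in $[-R-2,R+2]$.

By Lemma 2 with $\gamma=1/(2m)$, this coordinate can be computed within $\delta^2$, in bounded depth, with at most $C_2^t\delta^{-1/m}$ units and inputs. Choose $c_1>0$ so small that
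$$C_2^t\le C\delta^{-1/m}\qquad\text{whenever}\quad t\le1+c_1\log(1/\delta).$$
For such $t$, one approximate application of $T^t$ costs at most $C\delta^{-2/m}\le C\delta^{-d/m}$ units per vertex. The source coordinates are kept exactly zero.

*The contractive case.* For small $c_0$ we have $\mu\le\lambda:=(2d+1)/(2d+2)$. Take $t=\lceil c_1\log(1/\delta)\rceil$. Starting from $e^{(0)}=0$, apply the approximation of $T^t$ repeatedly. By (2) and induction,
$$\|e^{(k)}-e^*\|_\infty\le\lambda^{kt}\delta+C\delta^2 .$$
In particular $\|e^{(k)}\|_\infty\le2$ for small $c_0$, so each application is valid. A bounded number $k$ of applications gives $\lambda^{kt}\le\delta$, and hence error $C\delta^2$.

*The remaining case.* Now $\delta\le c_0^H$. For small $c_0$, the choice $t=H+1$ is allowed, and
$$\sum_{i\le H}\mu^i\le A+H^2d\,\delta\,(R+1)^H\le2A .$$
Acyclicity gives $J^{H+1}=0$. By (2), one approximate application of $T^t$ to $0$ has error at most $CA\delta^2$.

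In both cases, add the computed correction to $z$ and rescale. Each vertex uses boundedly many subnetworks, each with $O(\delta^{-d/m})$ units and inputs. This gives the stated counts. $\square$

The second lemma supplies the starting point for the iteration.

**Lemma 4.** *Let $j=\lceil\sqrt{\log|V|}\,\rceil$. For every integer $\kappa\ge2$, a $4A\kappa^{-1/2}$-estimate is computed by a network of depth at most $Cj$ with at most $\kappa^{Cw8^j}$ units and parameters. Here $C$ is absolute.*

*Proof.*

*Random rounding.* Let $\Gamma=\{-1+2i/\kappa:0\le i\le\kappa\}$. For $t\in I$, let $\pi(\cdot\mid t)$ be the distribution on $\Gamma$ of the average of $\kappa$ independent signs with mean $t$. Its variance is at most $1/\kappa$. As a function of $t$, each $\pi(g\mid t)$ is a Bernstein basis polynomial, with $C^1$ norm at most $1+\kappa$.

Going through $\mathcal G$ in topological order, draw $Y_v$ from $\pi(\cdot\mid x_v)$ at a source and from $\pi(\cdot\mid h_v(Y_{[v]}))$ elsewhere. Then
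$$\mathbb E|Y_v-y_v|\le\kappa^{-1/2}+\sum_i\|\partial_ih_v\|\;\mathbb E|Y_{v_i}-y_{v_i}|,$$
where the sum is absent at a source. Hence $|\mathbb EY_v-y_v|\le A\kappa^{-1/2}$.

It suffices to compute $\mathbb EY_{v_0}$ within $\kappa^{-1/2}$ for each non-source vertex $v_0$, and then rescale. We treat these vertices in parallel, so fix one of them. The network itself will be deterministic.

*Tables attached to sets of vertices.* For $P\subseteq V$, let $\partial P$ be the set of edges of $\mathcal G$ with exactly one endpoint in $P$. Given labels $\xi\in\Gamma^{\partial P}$, run the random process on $P$ alone, using the label of each entering edge as the value supplied by that edge. Let $E$ be the event that the label of every leaving edge equals the value drawn at its tail. Put
$$\Phi_P(\xi)=\begin{cases}\mathbb E[Y_{v_0}\mathbf 1_E]&\text{if }v_0\in P,\\ \mathbb E[\mathbf 1_E]&\text{otherwise.}\end{cases}$$
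Then $|\Phi_P|\le1$ and $\Phi_V=\mathbb EY_{v_0}$. If $P$ is partitioned into sets $P_i$, then
$$\Phi_P(\xi)=\sum_\zeta\prod_i\Phi_{P_i}\big((\xi,\zeta)|_{\partial P_i}\big), \tag{3}$$
where $\zeta$ ranges over the labellings of edges joining different parts. To verify (3), expand both sides as sums, over all values at the vertices of $P$, of products of transition probabilities. For given values, the indicators on the right select exactly one $\zeta$.

If $P$ is a single non-source vertex, the entries of $\Phi_P$ are constants. If $P$ is a single source $v$, each entry is $0$ or some $\pi(g\mid x_v)$.

*Splitting.* Call $P$ a *piece* if it is connected in $\mathcal T$ and at most three edges of $\mathcal T$ join it to its complement. A piece satisfies $|\partial P|\le3w$. Single vertices are pieces, and so is $V$.

Every piece with $|P|\ge2$ splits into at most seven pieces of size at most $|P|/2$. To see this, let $u$ be a centroid of $P$, so that the components of $P\setminus\{u\}$ have size at most $|P|/2$. If $P$ has three boundary edges in $\mathcal T$, let $u'$ be the median in $\mathcal T$ of their three inner endpoints. Otherwise let $u'=u$.

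The parts are $\{u\}$, $\{u'\}$ and the at most five components of $P\setminus\{u,u'\}$. Each component has at most one edge to each removed vertex. In the first case it also has at most one of the old boundary edges. In the second case it has at most two old boundary edges, and only one vertex was removed. So all the parts are pieces.

Repeating this operation $j$ times splits a piece $P$ into at most $M=7^j$ pieces, each a single vertex or of size at most $|P|/2^j$. Since $|V|\le2^{j^2}$, we obtain nested partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_j$ into pieces. The last consists of single vertices, and each member of $\mathcal P_i$ is a union of at most $M$ members of $\mathcal P_{i+1}$.

*The network.* Compute the tables for $\mathcal P_j$ by Lemma 1 with $p=s=1$. Then compute those for $\mathcal P_{j-1},\dots,\mathcal P_0$ in $j$ rounds, using (3) and Lemma 2 with $\gamma=1$ and $B=2$.

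A round has at most $|V|(\kappa+1)^{3w}$ entries to compute. Each is a sum of at most $S=(\kappa+1)^{3wM}$ monomials of degree at most $M$. For arguments in $[-2,2]$, such a sum has Lipschitz constant at most $Q=SM2^M$ in the maximum norm.

Give every subnetwork the accuracy $\eta=\kappa^{-1/2}(2Q)^{-j}$. By induction, the error after $i\le j$ rounds is at most $(2Q)^i\eta\le\kappa^{-1/2}$. In particular, all computed entries stay in $[-2,2]$.

The depth is $O(j)$. Moreover,
$$\log(1/\eta)\le CjwM\log\kappa,\qquad jM\le C8^j,\qquad\log|V|\le8^j.$$
So the total number of units, over all $v_0$ and including those that carry the inputs, is at most $\kappa^{Cw8^j}$. Squaring gives a bound of the same form for the parameters. $\square$

*Proof of Theorem 1.* For a general graph, we construct an $\epsilon$-estimate with
$$\text{units}\le C|V|(A/\epsilon)^{d/(2m)},\qquad\text{parameters}\le C|V|(A/\epsilon)^{d/m}. \tag{4}$$
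Its coordinate at the sink approximates $f$.

*Step 1: the sequence of accuracies.* Put $K=C_1A$ and $\theta=K\epsilon$. For an integer $r\ge0$, define
$$\rho=\theta^{-2^{-r}},\qquad\delta_i=K^{-1}\theta^{2^{i-r}}\quad(0\le i\le r).$$
Then $\delta_0=1/(K\rho)$, $\delta_{i+1}=K\delta_i^2$ and $\delta_r=\epsilon$. Call $r\ge1$ *feasible* if
$$\log(1/\theta)\ge2^rH_*\log(1/c_0), \tag{5}$$
that is, if $\rho\ge c_0^{-H_*}$. The feasible integers form an initial segment, possibly empty, and each is at most $\log\log(1/\epsilon)$.

For feasible $r$ we have $\delta_0\le c_0^{H_*}$ and $\delta_{i+1}\le\delta_i/2$. Thus $r$ applications of Lemma 3 turn a $\delta_0$-estimate into an $\epsilon$-estimate in depth $Cr$. The costs grow at least geometrically, and $\delta_{r-1}=(\epsilon/K)^{1/2}$. So together these applications obey (4).

*Step 2: starting from Lemma 4.* If $r$ is feasible, then $\rho\ge2^{H_*}$, so $A$ and $K$ are at most $\rho^C$. Take
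$$\kappa=\lceil(4AK\rho)^2\rceil\le\rho^C.$$
Lemma 4 then gives a $\delta_0$-estimate in depth $CD$. Since $w8^j\le8^D$, its numbers of units and parameters are at most
$$\rho^{C_38^D}=\theta^{-C_38^D2^{-r}},$$
where $C_3\ge1$ does not depend on $r$. Set
$$r_1=3D+\lceil\log(C_3m)\rceil .$$
If $r_1$ is feasible, the choice $r=r_1$ makes this cost at most $\theta^{-1/m}\le\epsilon^{-1/m}$. The whole network then obeys (4) and has depth $O(D)$. In this case we also have $D\le r_1\le\log\log(1/\epsilon)$.

*Step 3: the contractive case when $r_1$ is not feasible.* Let $r$ be the largest feasible integer, or $r=0$ if there is none. Then $r<r_1$ and $r\le\log\log(1/\epsilon)$. Since $r+1$ is not feasible, we have $\rho<c_0^{-2}$, and therefore
$$\delta_0\ge\delta_*:=\frac{c_0^2}{C_1(d+1)} .$$
So a starting estimate of constant accuracy is enough.

By Lemma 1 and rescaling, each $h_v$ is within $\delta_*/(2d+2)$ of a network $\tilde h_v$ of bounded size with values in $I$. Start with $z_v=0$ at all non-source vertices and update them simultaneously by $z_v\leftarrow\tilde h_v(z_{[v]})$. After $k$ updates the error is at most $\Lambda^k+\delta_*/2$.

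A bounded number of updates therefore gives a $\delta_*$-estimate, in bounded depth and with $C|V|$ units and parameters. If $r=0$, then $\delta_0=\epsilon$ and we are done. Otherwise Step 1 completes the network in depth $O(r)$.

Steps 2 and 3 show that every contractive composition admits a network obeying (4), of depth at most $C\min\{D,\log\log(1/\epsilon)\}$. For $f\in W_m^{n,2}$ we have $d=2$, $A\le3$, $|V|=2n-1$ and $D=O(\sqrt{\log n})$. This proves the theorem. $\square$

## 4 General results: other graphs and constituents of any norm

The normalization $R=1$ in [1] forces the constituents to be contractions. Parts (b) and (c) of the next theorem show that the saving in depth does not depend on that normalization.

**Theorem 2.** *Let $f$ be a composition as in Section 3.2, and let $0<\epsilon\le1/4$. In each of the following cases, $f$ is approximated within $\epsilon$ by a network that obeys (4) and has the stated depth.*

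*(a) If the composition is contractive, in particular if $R=1$, the depth is at most $C\min\{D,\log\log(1/\epsilon)\}$.*

*(b) If $R$ is arbitrary and $\log(1/\epsilon)\ge CH8^D$, the depth is at most $CD$.*

*(c) If $R$ is arbitrary and $\mathcal G$ is the balanced binary tree with $n=2^H$ leaves, the depth is at most*
$$C\Big(\sqrt{\log n}+\frac{\log n}{\log\log(1/\epsilon)}\Big).$$

*Proof.* Part (a) was proved above. In (b), the bound $\log K\le CH$ shows that the assumption implies (5) for $r=r_1$. So Step 2 applies.

For (c), put $\ell=\log\log(1/\epsilon)$. Suppose first that $\ell$ is below a large constant. By Lemma 1, approximate each constituent within $\epsilon/A$ by a network with values in $I$, and compose along the tree. This network obeys (4) and has depth $O(\log n)$, as required.

Otherwise put $k=\min\{H,\lfloor\ell^2/16\rfloor\}$. Cut the tree, from the root downwards, into bands $i=0,1,\dots$ of heights $k_i=k$, except that the last band may be shorter. Each band consists of disjoint balanced trees. For each of these trees the parameter of Definition 1 satisfies $D'\le\ell/4+2$. Hence $Ck8^{D'}\le2^\ell=\log(1/\epsilon)$.

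Put $A_i=\sum_{s=0}^{k_i}\Lambda^s$. Apply the construction for (b) to every tree in band $i$, with accuracy $\epsilon A_i/(2A)\le\epsilon$. The outputs lie in $I$, so these networks can be composed. A band of height $k$ has Lipschitz constant at most $\Lambda^k$ in the maximum norm. The total error is therefore at most
$$\sum_i\Lambda^{ik}\,\frac{\epsilon A_i}{2A}\le\epsilon,$$
since each power of $\Lambda$ occurs at most twice. The sizes add up to (4). The depth is at most $C\lceil H/k\rceil\sqrt k\le C(\sqrt H+H/\ell)$. $\square$

### 4.1 Convolutional and recurrent graphs

Consider a one-dimensional convolutional pyramid with stride 2 and overlapping kernels of size $d$. Take $\mathcal T$ to be the path that lists the vertices by spatial position. Each level contributes $O(d^2)$ edges to a cut, so $w=O(d^2\log n)$. Thus $D=O(\sqrt{\log n})$, as for a tree.

Consider next a recurrence with $q$ state variables that runs for $T$ steps. Each new variable depends on at most $d$ of the previous state variables and fresh inputs. Listing the vertices in temporal order gives $w=O(dq)$, and so $D=O(1+\sqrt{\log T}+\log q)$.

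### 4.2 Lower bounds on the number of units

At the depth of Theorem 1, the exponent $1/m$ cannot be improved for the ReLU. The argument is the standard one through VC dimension [9].

**Proposition 1.** *Fix $m$ and a binary tree with $n$ leaves. Suppose every $f\in W_m^{n,2}$ on this tree is approximated within $\epsilon$ by a ReLU network with at most $N$ units and depth at most $L$. Then, for small $\epsilon$,*
$$N^2L^2\log(2NL)\ge c(n,m)\,\epsilon^{-2/m}.$$

*Proof.* Pass one variable to each argument of the root, using the constituent $u\mapsto u/2$ along the way. The arguments of the root then fill a fixed rectangle. This rectangle contains $c\,\epsilon^{-2/m}$ disjoint bumps of height $2\epsilon$ and radius $C\epsilon^{1/m}$, and every signed sum of these bumps has norm $\|\cdot\|_m\le1$. The networks must therefore shatter $c\,\epsilon^{-2/m}$ points. Their VC dimension is $O_n(N^2L^2\log(2NL))$ by [20]. $\square$

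## 5 Connections with threshold circuits

A threshold circuit has Boolean gates, each testing the sign of an affine function with arbitrary real weights. For $a,r\ge1$, let $\mathrm{Maj}_{a,r}$ be the function of $2^{ar}$ signs computed by a complete tree of height $r$ of majority gates with fan-in $2^a$. Ties are resolved as $+1$.

**Theorem 3.** *Let $m\ge1$ and $n=2^{ar}$. There are a function $f\in W_m^{n,2}$ on the balanced tree and a number $\alpha>0$ such that*
$$f=\alpha\,\mathrm{Maj}_{a,r}\ \text{ on }\{\pm1\}^n,\qquad\log(1/\alpha)\le C(m)\,a\sum_{i<r}m^i .$$
*Suppose a ReLU network of depth $L\ge1$, with $N$ units and arbitrary weights, approximates $f$ with error less than $\alpha$. Then $\mathrm{Maj}_{a,r}$ has a threshold circuit of depth at most $2L+1$ with at most $(n+2)(N+1)^L$ gates.*

*Proof.* Fix a smooth function $\psi$ with $\psi(t)=\operatorname{sign}t$ for $|t|\ge1$. Suppose the outputs of the gates at level $i$ are represented by $\pm\alpha_i$, starting from $\alpha_0=1$. Put $\beta_i=4^{1-a}\alpha_i\le1$.

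To form a gate of the next level, first use $a-1$ levels of the constituent $(u+v)/4$, which has norm 1. This leaves two numbers $u,v$ such that $(u+v)/\beta_i$ is the sum of the $2^a$ incoming signs, an even integer. Then use the constituent
$$\alpha_{i+1}\,\psi\Big(1+\frac{u+v}{\beta_i}\Big),\qquad\alpha_{i+1}=c(m)\,\beta_i^m .$$
For small $c(m)$ its norm is at most 1. Its value is $\alpha_{i+1}$ times the majority. Since
$$\log(1/\alpha_{i+1})\le m\log(1/\alpha_i)+C(m)\,a,$$
the first claim holds with $\alpha=\alpha_r$.

For the second claim we use a linearization in the manner of Maass [21]. The output of a ReLU unit is its argument times the indicator that the argument is positive. Expanding repeatedly, the argument of a unit in layer $k$ becomes a linear combination of products. Each product contains at most one input bit and at most one indicator from each earlier layer. The same holds for the output of the network.

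There are at most $(n+1)(N+1)^L$ such products in all, and each is an AND gate. So each layer after the first costs two layers of threshold gates, as does the sign of the output. That sign is $\mathrm{Maj}_{a,r}$. $\square$

The following assumption says that a deep majority formula cannot be made much shallower without exponential growth in size.

**Hypothesis (H).** *There is $c_*>0$ such that, for all large $r$ and all $a\ge r/c_*$, every threshold circuit of depth at most $c_*r$ for $\mathrm{Maj}_{a,r}$ has at least $2^{2^{c_*a}}$ gates.*

We do not prove (H). An exponential depth hierarchy is known for monotone threshold circuits [22], but not for general ones.

**Corollary 1.** *Assume (H), and fix $m\ge2$ and $q>0$. There are $n_r\to\infty$, accuracies $\epsilon_r$ with $\log\log(1/\epsilon_r)\asymp\sqrt{\log n_r}$, and functions $f_r\in W_m^{n_r,2}$ with the following property. Every ReLU network with at most $(n_r/\epsilon_r)^q$ units that approximates $f_r$ within $\epsilon_r$ has depth $\Omega(\sqrt{\log n_r})$.*

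*Proof.* Fix an integer $B\ge(1+\log m)/c_*$ and apply Theorem 3 with $a=Br$. Put $n_r=2^{Br^2}$ and $\log(1/\epsilon_r)=1+C(m)\,a\,m^r$. Then $\epsilon_r<\alpha$, and both $\sqrt{\log n_r}$ and $\log\log(1/\epsilon_r)$ have order $r$.

If $2L+1\le c_*r$, Theorem 3 gives a circuit whose size has logarithm $O(r^3m^r)$. Hypothesis (H) requires this logarithm to be at least $2^{c_*a}\ge(2m)^r$. For large $r$ this is a contradiction. $\square$

Thus, under (H), neither term in the depth bound of Theorem 1 can be replaced by a function of smaller order.

## 6 Notes on depth and composition

1. *Smoothness.* Under (H), Theorem 1 fails for $m=1$. In that case Theorem 3 with $a=Br$ gives $\log(1/\alpha)=O(r^2)$. The depth bound would then yield circuits for $\mathrm{Maj}_{a,r}$ of depth $O(\log r)$ and size $2^{O(r^2\log r)}$.

2. *A weaker hypothesis.* Suppose ReLU networks of one fixed depth and size $\mathrm{poly}(n/\epsilon)$ approximated all of $W_m^{n,2}$. For fixed $r$, the number $1/\alpha$ in Theorem 3 is polynomial in $2^a$. Every majority circuit of constant depth and polynomial size arises from such a $\mathrm{Maj}_{a,r}$ by substituting literals and constants. Hence $\mathrm{TC}^0$ would collapse to a fixed depth. Vardi and Shamir [23] describe the barriers to unconditional lower bounds of this kind.

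3. *Contraction alone.* When $R=1$, vertices more than $O(\log(1/\epsilon))$ levels below the sink can be ignored. This observation by itself reduces the depth in [1] to $O(\min\{H,\log(1/\epsilon)\})$. Theorem 1 improves both terms.

4. *Limitations.* As in [1], the results are existence statements and do not restrict the magnitude of the weights. The constants have not been optimized, so the comparison with $\log n$ is asymptotic.

## 7 Why are so few layers enough?

To evaluate a twice differentiable constituent within $\epsilon$, a network needs to locate its arguments only within about $\sqrt\epsilon$. The remaining dependence is linear, and linear dependence can be propagated across many levels at once. After $r$ such reductions the required accuracy is so low that blocks of $2^{cr}$ vertices can be evaluated exhaustively. The total depth is then of order $r+(\log n)/r$, which is smallest at $r\approx\sqrt{\log n}$.
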